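# Only Gaussian Bias Costs Human Labels: Minimax Design for Preference Learning with Unmodeled LLM Judges

Claude

*Autonomous unpublished manuscript*

## Abstract

An LLM judge saves human preference labels only to the extent that its deviations can be corrected. Nuisance-adjusted designs assume a representation of these deviations and can lose their advantage when it must be learned. We solve the joint problem of learning the deviations and selecting comparisons for high-dimensional Bradley–Terry rewards. We assume bounded fourth moments of the features and no model of where the judge errs. For every class of judges defined by the distribution of their errors, we determine the local asymptotic minimax policy risk, including its constant, over sequential strategies with bounded density ratio. The risk depends only on the Gaussian convolution factors of the error distribution, and one strategy attains it for all classes. On a homogeneous pool with $d$ features and $m$ human labels, it equals $d/\{2(m+4d/v)\}$ to first order, where $v$ is the largest variance of a Gaussian factor of the judge's logit errors. The main step shows that $o(d)$ human labels suffice to make the reward residual Gaussian conditionally on the output of any judge.

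## 1 Introduction

Reward models for language-model alignment are fitted to pairwise human preferences (Christiano et al., 2017). These labels are expensive, so practitioners select comparisons carefully and add feedback from an LLM judge. The judge is cheap, but its preferences differ from those of the target population.

Du et al. (2026) treat this deviation as a nuisance parameter. Given a linear representation of it, their nuisance-adjusted optimal design (NAOD) minimizes local minimax policy risk. They also show that learning the representation adds a risk term of leading order, which can make NAOD worse than a simpler design. They leave open how to learn the deviation and select comparisons jointly.

A more basic question lies behind this one. A small audit measures how often and by how much a judge is wrong, but not on which comparisons. How many human labels is such a judge worth, if its errors may be placed adversarially and every label spent on locating them is counted?

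One might expect the answer to depend on the size of the errors. We show that in high dimension it depends on their shape. A reward error spread at random over many directions looks Gaussian across the pool and is expensive to remove. We prove that this is the only expensive kind. Whenever the residual is not Gaussian given the judge's output, a small human sample reveals a direction that reduces it.

The paper makes three contributions.

- We characterize minimax policy risk for every class of error distributions, convex or not. A nuisance-adjusted design with a learned covariance attains it, and learning uses a vanishing share of the budget (Theorem 4.1).
- We give an algorithm that reduces the reward residual to a conditional Gaussian with sublinear human feedback. It accepts arbitrary judge outputs, including hard labels and panels of judges (Theorem 5.1).
- We obtain an exact exchange rate between a judge and human labels, a separation between learned and frozen designs, and the exact error attainable with $o(d)$ labels (Section 6).

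## 2 Related Work

**Biased judges and nuisance-aware design.** Du et al. (2026) work in fixed dimension and design the judge queries. We let the dimension grow, read judge probabilities as in their experiments, and design the human queries. Wang et al. (2026) obtain minimax rates up to constants for ranking with low-rank judges, measuring the unmodeled deviation by its mean square. Sargent et al. (2026) study prediction-powered ranking under adaptive labeling, and Dorner et al. (2025) bound the savings from debiasing in evaluation. Under quadratic constraints, the role of linear estimators and Gaussian priors is classical (Pinsker, 1980; Juditsky and Nemirovski, 2018). Our final stage uses that duality with Bayesian A-optimal design (Chaloner and Verdinelli, 1995). The new step is the reduction of arbitrary distributional constraints to this case.

**Learning from untrusted labels.** Charikar et al. (2017) introduced learning from many untrusted and a few trusted observations. List-decodable regression handles an inlier fraction $\alpha$ with $d^{\mathrm{poly}(1/\alpha)}$ samples and time (Karmalkar et al., 2019; Raghavendra and Yau, 2020). Diakonikolas et al. (2021) give a statistical-query lower bound of the same form. Those models also corrupt covariates, whereas ours corrupts only labels.

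**Stein identities and boosting.** Our correction directions adapt the Stein vectors of non-Gaussian component analysis (Blanchard et al., 2006). Their noise cancellation is the Onsager correction of approximate message passing (Donoho et al., 2009). The outer loop follows multicalibration boosting (Hébert-Johnson et al., 2018), and our partition is a spectral form of weak regularity (Frieze and Kannan, 1999). The Gaussianity of typical projections is classical (Diaconis and Freedman, 1984). Here both the pool and the reward are deterministic.

## 3 Problem Setting

**Human preferences.** Let $\nu$ be uniform on a pool of $N$ comparisons $z$, with features $X=X(z)\in\mathbb R^d$. Each request at $z$ returns an independent human label $Y\sim\mathrm{Bernoulli}(\sigma(X^\top\theta^\star))$, where $\sigma$ is the sigmoid. Requests may be repeated. We write
$$\theta^\star=\theta_0+\Delta h,\qquad \|h\|\le R,\qquad 0<\Delta\le1,$$
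with a known center $\theta_0$. The minimax theory uses the local scale $\Delta=\sqrt{d/m}$, where $m$ is the human budget. Section 5 allows every $\Delta$, including the global problem $\theta_0=0$, $\Delta=1$.

For a function $\varphi$ on the pool, put $M(\varphi)=\mathbb E_\nu[\varphi XX^\top]$. We whiten the features so that $M(1)=I_d$. For a constant $L\ge1$, we assume
$$\mathbb E_\nu(X^\top v)^4\le L^2\|v\|^4\ \text{ for all }v,\qquad \|X\|^2\le Ld,\qquad \|\theta_0\|\le L. \tag{1}$$

**Performance metric.** Let $F$ be the convex optimal value of the KL-regularized policy problem. As in Du et al. (2026), the policy induced by $\theta$ has regret
$$D_F(\theta^\star,\theta)=F(\theta^\star)-F(\theta)-\nabla F(\theta)^\top(\theta^\star-\theta).$$
With $G_0=\nabla^2F(\theta_0)$, we assume $\|G_0\|\le L$ and $\|\nabla^2F(\theta)-G_0\|\le L\|\theta-\theta_0\|$. These conditions follow from (1) for $F(\theta)=\mathbb E_\nu\log(1+e^{X^\top\theta})$, which evaluates the policy on the pool's own pairs.

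**The judge and its error profile.** The judge reports a probability $q(z)$ with
$$\operatorname{logit}q(z)=X(z)^\top\theta^\star+\Delta f(z).$$
The function $f$ is arbitrary. Let $W(z)\in\mathbb R^r$ collect any known attributes, such as length or position, with $r\ge0$ fixed. The *error profile* $\mu_f$ is the law of $(f(z),W(z))$ under $\nu$.

We compare laws by $\operatorname{dist}$, the Wasserstein-1 distance after applying $\arctan$ to each coordinate. It metrizes weak convergence on $[-\infty,\infty]^k$, so gross errors are allowed. A *judge class* $\mathcal E$ is any set of laws on $[-\infty,\infty]^{1+r}$, and $\mathcal E^\varepsilon$ is its closed $\varepsilon$-neighborhood.

**Acquisition strategies.** A strategy may read $q$ anywhere. It requests at most $m$ human labels, sequentially and with randomization, and returns $\widehat\theta$. Under every reward and judge, the expected number of requests at each comparison must be at most $\Omega m/N$, for a fixed $\Omega\ge1$. Thus $\Omega$ bounds the acquisition density ratio. With $\Delta=\sqrt{d/m}$, the scaled minimax risk is
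$$\mathcal R(\mathcal E)=\inf_{\text{strategies}}\ \sup_{\|h\|\le R,\ \mu_f\in\mathcal E}\ \frac md\,\mathbb E\,D_F(\theta^\star,\widehat\theta).$$
Empty suprema are zero.

## 4 Gaussian-Factor Optimal Design

### 4.1 Gaussian Factors of Judge Error

A matrix $\Sigma\succeq0$ is a *Gaussian factor* of a profile $\mu$ if
$$\mu=\operatorname{Law}\big(A+X(z)^\top U,\ W(z)\big),\qquad U\sim N(0,\Sigma)\text{ independent of }(z,A), \tag{2}$$
for some $A\in[-\infty,\infty]$ distributed jointly with $z\sim\nu$. Equivalently, the errors contain Gaussian noise of variance $X(z)^\top\Sigma X(z)$. Every $\Sigma'$ with $0\preceq\Sigma'\preceq\Sigma$ is then also a factor, since the remaining noise can be absorbed into $A$.

### 4.2 Design Criterion and Minimax Risk

Let $t=\sigma'(X^\top\theta_0)$, and let $\Xi=\{\omega:0\le\omega\le\Omega,\ \mathbb E_\nu\omega=1\}$. A design $\omega\in\Xi$ gives human information $\mathcal I(\omega)=d\,M(\omega t)$ about $h$. Define
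$$\Phi(\omega,\Sigma)=\tfrac12\operatorname{tr}\big[G_0(\Sigma^{-1}+\mathcal I(\omega))^{-1}\big],\qquad \Phi^\star(\Sigma)=\min_{\omega\in\Xi}\Phi(\omega,\Sigma).$$
Throughout, $(\Sigma^{-1}+H)^{-1}$ means $\Sigma^{1/2}(I_d+\Sigma^{1/2}H\Sigma^{1/2})^{-1}\Sigma^{1/2}$, which is continuous at singular $\Sigma$.

This is a nuisance-adjusted criterion. For a deviation $X^\top a$ with $a\sim N(0,\Sigma)$ and judge information $H$, the Schur complement for the target is $\mathcal I(\omega)+(H^{-1}+\Sigma)^{-1}$. Exact judge probabilities correspond to $H^{-1}=0$. Finally, set
$$\Psi(\mathcal E)=\sup\big\{\Phi^\star(\Sigma):\ \Sigma\text{ is a Gaussian factor of some }\mu\in\mathcal E,\ \operatorname{tr}\Sigma\le R^2\big\}.$$

**Theorem 4.1 (Minimax policy risk with an unmodeled judge).** *For every $\varepsilon>0$ there is $n_0=n_0(\varepsilon,L,R,\Omega,r)$ such that the following hold when $d\ge n_0$ and $m/d\ge n_0$.*

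*(a) A single strategy satisfies, for every $\|h\|\le R$ and every $f$,*
$$\frac md\,\mathbb E\,D_F(\theta^\star,\widehat\theta)\le\Psi(\{\mu_f\}^\varepsilon)+\varepsilon .$$
*It spends at most $\varepsilon m$ labels on learning the deviation and reads the judge on $O(d)$ comparisons.*

*(b) Every judge class satisfies $\mathcal R(\mathcal E^\varepsilon)\ge\Psi(\mathcal E)-\varepsilon$.*

*Consequently,*
$$\Psi(\mathcal E)-\varepsilon\ \le\ \mathcal R(\mathcal E^\varepsilon)\ \le\ \Psi(\mathcal E^{2\varepsilon})+\varepsilon. \tag{3}$$

The two sides of (3) agree when $d,m/d\to\infty$ and then $\varepsilon\to0$. The strategy in (a) is not told the class. It therefore matches a minimax strategy that knows the profile, and no separate representation cost remains at leading order. Appendix C gives the strategy and the proof.

## 5 Learning the Deviation with Sublinear Human Feedback

### 5.1 Reduction to a Gaussian Residual

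For a partition of the pool, let $\Pi$ denote conditional expectation given the cell. Call the partition *$\lambda$-regular* if
$$\|M(\varphi-\Pi\varphi)\|_F^2\le\lambda d\qquad\text{whenever }|\varphi|\le1. \tag{4}$$
Lemma A.1 shows that (1) always provides such a partition, with a number of cells independent of $d$. Below, $\|\cdot\|_p$ is the $L^p(\nu)$ norm and $Z$ is an independent standard normal variable.

**Theorem 5.1 (Gaussian residuals).** *For every $\varepsilon>0$ and $k\ge1$ there is $\lambda\in(0,\varepsilon]$, depending only on $(\varepsilon,k,L,R)$, with the following property. Fix a $\lambda$-regular partition with $K$ cells, and let $d\ge d_0(\varepsilon,k,L,R,K)$. Let $g$ be any $\mathbb R^k$-valued function on the pool.*

*Algorithm 1 uses at most $\varepsilon d/\Delta^2$ human labels at uniformly drawn comparisons, and $O(d)$ evaluations of $g$. It returns $\widehat h$ with $\|\widehat h\|\le R$ and a cellwise constant $\widehat V\ge0$ with $\|\widehat V\|_2\le LR^2$. Put $u=h-\widehat h$ and $e=X^\top u$. With probability at least $1-\varepsilon$,*
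$$\|u\|\le R,\qquad\|\widehat V-\Pi(e^2)\|_1\le\varepsilon,$$
*and, for $z\sim\nu$,*
$$\operatorname{dist}\Big(\operatorname{Law}(e,X^\top\widehat h,\widehat V,g),\ \operatorname{Law}(\widehat V^{1/2}Z,X^\top\widehat h,\widehat V,g)\Big)\le\varepsilon. \tag{5}$$

Here $g$ may be any judge output and may depend on $\theta^\star$ arbitrarily. The constant in $O(d)$ depends on $(\varepsilon,k,L,R)$.

### 5.2 Stein Vectors

Let $\chi(x,z)=\cos(\kappa x+p(z))$, where the phase $p$ is known. Write $\chi_v(z)=\chi(X(z)^\top v,z)$, and let primes denote derivatives in $x$. The *Stein vector* is
$$S(v)=\mathbb E_\nu[X\chi_v]-M(\Pi\chi'_v)\,v .$$
Since $\Pi$ is self-adjoint,
$$\langle S(u),u\rangle=\mathbb E_\nu\big[e\,\chi_u-\Pi(e^2)\,\chi'_u\big]. \tag{6}$$
The right side is the defect in Stein's identity for a Gaussian of variance $\Pi(e^2)$. Any failure of Gaussianity thus yields a vector correlated with the unknown error $u$.

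A sample of size $\delta d$ with small $\delta$ cannot estimate $u$ in general. It can nevertheless estimate $S(u)$ consistently (Lemma B.1). The second term of $S$ cancels the linear response to sampling noise, and the fourth-moment bound makes the higher-order responses negligible. Algorithm 1 moves along Stein vectors until no test detects a defect.

## 6 Explicit Solutions

Let $r=0$, $\theta_0=0$ and $F(\theta)=\mathbb E_\nu\log(1+e^{X^\top\theta})$. A sequence of pools satisfying (1) has *$J$ topics* if it has a partition with three properties:

- There are $J$ cells of equal mass.
- Their features lie in orthogonal subspaces of dimension $d/J$.
- The partition is $\lambda_d$-regular with $\lambda_d\to0$.

The pools are *homogeneous* if $J=1$. Taking each topic to be the cube $\sqrt J\{\pm1\}^{d/J}$ gives an example. Appendix D proves the results of this section.

### 6.1 The Value of a Judge

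**Proposition 6.1 (Topic pools).** *Let $\mathcal E$ be nonempty and closed. As $d,m/d\to\infty$ and then $\varepsilon\to0$,*
$$\mathcal R(\mathcal E^\varepsilon)\longrightarrow\max_v\ \min_\omega\ \frac1{2J}\sum_{j=1}^J\frac1{\omega_j+4/v_j}. \tag{7}$$
*Here $\omega\in[0,\Omega]^J$ has mean one. The vector $v\ge0$ has mean at most $R^2$ and satisfies $J^{-1}\sum_j\mu_j*N(0,v_j)\in\mathcal E$ for some laws $\mu_j$.*

Define $s^2(\mu)=\sup\{v:\mu=\mu_0*N(0,v)\text{ for some }\mu_0\}$. On homogeneous pools with $s^2=s^2(\mu)\le R^2$, the unscaled minimax regret for the profile $\mu$ is, to first order,
$$\frac{d}{2\,\{m+4d/(\Delta^2s^2)\}}.$$
Since $\Delta^2s^2$ is the variance of the Gaussian factor on the logit scale, the judge is worth exactly $4d/(\Delta^2s^2)$ human labels.

A nondegenerate Gaussian factor forces a smooth, everywhere positive density. Hence $s^2=0$ for uniform errors, Laplace errors, and any profile with a finite atom. In particular, a judge that is exact on an unknown one percent of the comparisons and arbitrary elsewhere gives regret $o(d/m)$.

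**Proposition 6.2 (Separation from frozen designs).** *On $J$-topic pools, let $\mu=(1-1/J)\delta_0+N(0,v)/J$, with $\Omega\ge J$ and $R^2>v/J$. The limit (7) for $\mathcal E=\{\mu\}$ is $1/\{2J(J+4/v)\}$. Strategies whose requests do not depend on human labels have limiting worst-case risk at least $1/\{2J(1+4/v)\}$.*

The ratio tends to $J$ as $v$ grows. Learning the deviation before fixing the design is therefore necessary for optimality.

### 6.2 Sublinear Human Budgets

**Proposition 6.3 (Errors of constant size).** *Let $\Delta=1$ on homogeneous pools.*

*(a) One algorithm with $o(d)$ human labels achieves $\|\widehat\theta-\theta^\star\|^2\le s^2(\mu)+o_P(1)$ whenever $\mu_f\to\mu$.*

*(b) Suppose $s^2(\mu)\le R^2$. For every algorithm with $o(d)$ labels, even without the bound $\Omega$, there are instances with $\mu_f\to\mu$ and $\liminf\mathbb E\|\widehat\theta-\theta^\star\|^2\ge s^2(\mu)$.*

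For example, suppose a fraction $\alpha$ of the errors follows $N(0,v_0)$ and the rest are adversarial, so that $\mu\ge\alpha N(0,v_0)$. Comparing densities at zero gives $s^2\le v_0/\alpha^2$, with equality for $\mu=N(0,v_0/\alpha^2)$. For large $R$, the optimal error is therefore exactly $\sqrt{v_0}/\alpha$. At any fixed tolerance, Algorithm 1 reaches it with $O(d)$ judge queries and $O(d^2)$ arithmetic operations.

## 7 Conclusion

For high-dimensional pools with bounded fourth moments, the Gaussian factors of a judge's errors determine its value. The rest of the deviation can be learned at negligible cost, after which a nuisance-adjusted design is minimax.

The results are asymptotic. The dimension thresholds come from compactness and may be very large, particularly for nearly Gaussian profiles. Condition (1) forces $N\ge d^2/L^2$ and excludes tabular pools, where even errors of $\pm1$ must be corrected one coordinate at a time. The exact risk for errors of constant size with $m$ proportional to $d$ remains open.

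# Appendix

## A Technical Foundations

Unsubscripted norms are Euclidean or operator norms. Whitening, (1) and Cauchy–Schwarz give
$$\|\mathbb E_\nu[X\varphi]\|\le\|\varphi\|_2,\qquad\|M(\varphi)\|\le\min\{\|\varphi\|_\infty,L\|\varphi\|_2\},\qquad\|(X^\top v)^2\|_2\le L\|v\|^2. \tag{8}$$

### A.1 Regular Partitions

**Lemma A.1.** *For every $\lambda>0$ there is a $\lambda$-regular partition with at most $K(\lambda,L)$ cells. Every $\lambda$-regular partition satisfies, for symmetric $\Sigma$,*
$$\|X^\top\Sigma X-\Pi(X^\top\Sigma X)\|_1\le\sqrt{\lambda d}\,\|\Sigma\|_F. \tag{9}$$

*Proof.* Let $\mathcal K$ be the operator on $L^2(\nu)$ with kernel $\langle X(z),X(z')\rangle^2/d$. Then $\langle\varphi,\mathcal K\varphi\rangle=\|M(\varphi)\|_F^2/d\ge0$. By (1), its Hilbert–Schmidt norm is at most $L^2$, so its $j$th eigenvalue is at most $L^2/\sqrt j$. Choose $j_0$ with $L^2/\sqrt{j_0}\le\lambda/2$.

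Truncate each of the first $j_0$ normalized eigenfunctions $\varphi_j$ at $\pm1/\rho$, and round it to a grid of mesh $\rho$. The result $\bar\varphi_j$ satisfies $\|\varphi_j-\bar\varphi_j\|_1\le2\rho$. Partition the pool by the values of these step functions.

If $|\varphi|\le1$, then $\varphi^\circ=\varphi-\Pi\varphi$ is orthogonal to each $\bar\varphi_j$, with $\|\varphi^\circ\|_2\le1$ and $\|\varphi^\circ\|_\infty\le2$. Thus $|\langle\varphi^\circ,\varphi_j\rangle|\le4\rho$, and
$$\langle\varphi^\circ,\mathcal K\varphi^\circ\rangle\le16j_0L^2\rho^2+\lambda/2\le\lambda$$
for small $\rho$. Finally, the left side of (9) equals $\sup_{|\varphi|\le1}\operatorname{tr}[\Sigma M(\varphi-\Pi\varphi)]$. ∎

### A.2 A Finite Family of Stein Tests

Let $\mathcal P$ be the set of laws of $(e,\ell,V,g)\in\mathbb R^2\times[0,\infty)\times[-\infty,\infty]^k$ with $\mathbb Ee^2,\mathbb E\ell^2\le LR^2$ and $\mathbb EV^2\le L^2R^4$. This set is weakly compact, and $\operatorname{dist}$ metrizes it. Replacing $e$ by $V^{1/2}Z$ defines a continuous map $P\mapsto P^\circ$ of $\mathcal P$ into itself.

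A *test* is a function $\chi=\cos(\kappa e+\beta^\top\arctan(\ell,V,g)+\vartheta)$, with rational $\kappa,\beta$ and $\vartheta\in\{0,\pi/2\}$.

**Lemma A.2.** *For every $\varepsilon>0$ there are a finite set $\mathcal T$ of tests and $\gamma\in(0,1]$ with the following property. If $P\in\mathcal P$ satisfies $|\mathbb E_P[e\chi-V\chi']|\le\gamma$ for all $\chi\in\mathcal T$, then $\operatorname{dist}(P,P^\circ)\le\varepsilon$.*

*Proof.* Suppose not, and enumerate the tests. There are laws $P_n$ that pass the first $n$ tests at level $1/n$ and have $\operatorname{dist}(P_n,P_n^\circ)>\varepsilon$. Let $P$ be a subsequential limit. Since $e$ and $V$ are uniformly integrable,
$$\mathbb E_P\big[(e-i\kappa V)\exp\{i\kappa e+i\beta^\top\arctan(\ell,V,g)\}\big]=0$$
for all rational $\kappa,\beta$, and hence for all real ones.

Let $\phi$ be the conditional characteristic function of $e$ given $(\ell,V,g)$. It is almost surely continuously differentiable. Fourier uniqueness in $\beta$ gives $\phi'(\kappa)=-\kappa V\phi(\kappa)$ almost surely, first for rational $\kappa$ and then for all $\kappa$. Therefore $\phi(\kappa)=\exp(-\kappa^2V/2)$ and $P=P^\circ$. This contradicts continuity of $P\mapsto P^\circ$. ∎

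### A.3 Residual Probes

Fix $\widehat h$ with $\|\widehat h\|\le R$, and let $e=X^\top(h-\widehat h)$. A *probe* at $z$ requests $\lceil n_1/\Delta^2\rceil$ labels, with mean $\bar Y$. It clips
$$\{\operatorname{logit}\bar Y-X^\top(\theta_0+\Delta\widehat h)\}/\Delta$$
to $[-b,b]$ and returns a random $\xi\in\{-b,b\}$ with that mean. Put $\bar e(z)=\mathbb E[\xi\mid z]$.

**Lemma A.3.** *For every $\rho>0$ there are $b,n_1\ge1$, depending only on $(\rho,L,R)$, such that $\|\bar e-e\|_2\le\rho$.*

*Proof.* Let $E=\{|X^\top\theta^\star|>b\text{ or }|e|>b\}$. By (1), $\nu(E)\le Cb^{-4}$ with $C=C(L,R)$. Hence
$$\|(\bar e-e)1_E\|_2\le b\,\nu(E)^{1/2}+\|e\|_4\,\nu(E)^{1/4}\le C/b.$$
Choose $b$ to make this at most $\rho/2$.

Off $E$, the label probability lies in $[\sigma(-b),\sigma(b)]$. By Chebyshev's inequality, $\bar Y$ is within $\Delta n_1^{-1/4}$ of it, except with probability $n_1^{-1/2}$. The logit is Lipschitz near this interval. Thus $|\bar e-e|\le C_bn_1^{-1/4}+2bn_1^{-1/2}\le\rho/2$ for large $n_1$. ∎

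## B Learning the Deviation

### B.1 Estimating a Stein Vector

Fix $\delta>0$ and $n=\lceil\delta d\rceil$. Let $(z_j,\xi_j)_{j\le n}$ be i.i.d., with $z_j\sim\nu$ and $\xi_j\in\{-b,b\}$. Define the *pilot* and its mean by
$$y=\frac1n\sum_j\xi_jX(z_j),\qquad\eta=\mathbb Ey.$$
Let $\widehat{\mathbb E}$ average over $B=\lceil d/\lambda\rceil$ further independent draws from $\nu$. On each cell $c$, set $\widehat\Pi\varphi=\widehat{\mathbb E}[\varphi1_c]/\nu(c)$. For $\chi$ as in Section 5.2, define
$$\psi(x,z)=\exp\Big\{\frac{\kappa^2b^2\|X(z)\|^2}{2n}\Big\}\chi(x,z),\qquad\widehat S=\widehat{\mathbb E}[X\psi_y]-M(\widehat\Pi\psi'_y)\,y. \tag{10}$$

**Lemma B.1.** *For a $\lambda$-regular partition with $K$ cells,*
$$\mathbb E\|\widehat S-S(\eta)\|\le C\big(\sqrt\lambda+\sqrt{K/d}\big),$$
*where $C$ depends only on $(\kappa,b,\delta,L)$.*

*Proof.* By (1), $\psi$ and its first three derivatives are bounded by $C$. Also $\|\eta\|\le b$ and $\mathbb E\|y\|^2\le C$.

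*Means.* Fix $x=X(z)$ and put $\zeta=\kappa\xi_1x^\top X(z_1)/n$. Then
$$\mathbb E\zeta=\kappa x^\top\eta/n,\qquad\mathbb E\zeta^2=\kappa^2b^2\|x\|^2/n^2,\qquad\mathbb E|\zeta|^3\le Cd^{-3/2}.$$
With $w=i\mathbb E\zeta-\mathbb E\zeta^2/2$, Taylor's theorem gives $|\mathbb E\exp(i\zeta)-\exp(w)|\le\mathbb E|\zeta|^3/6+|w|^2/2$. Both numbers have modulus at most one, so taking $n$th powers yields
$$\Big|\mathbb E\exp(i\kappa x^\top y)-\exp\Big\{i\kappa x^\top\eta-\frac{\kappa^2b^2\|x\|^2}{2n}\Big\}\Big|\le\frac C{\sqrt d}+\frac{C(x^\top\eta)^2}d.$$
The factor in (10) undoes this damping. By (8),
$$\|\mathbb E\psi_y-\chi_\eta\|_2+\|\mathbb E\psi'_y-\chi'_\eta\|_2\le C/\sqrt d. \tag{11}$$

*A variance bound.* Let $D=\xi_1X(z_1)/n$ and $y^-=y-D$. These vectors are independent, with $\|D\|^2\le C/d$ and $\mathbb EDD^\top=b^2I_d/n^2$. Let $H$ map $\mathbb R^d$ to a Euclidean space, and suppose $\|H(v+D)-H(v)-\nabla H(v)D\|\le C\|D\|^2$. The Efron–Stein inequality gives
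$$\mathbb E\|H(y)-\mathbb EH(y)\|^2\le n\,\mathbb E\|H(y)-H(y^-)\|^2\le\frac Cd\big(1+\mathbb E\|\nabla H(y^-)\|_F^2\big). \tag{12}$$
By (8), the remainder condition holds for both maps used next.

*The correction coefficient.* Let $H_1(v)=\Pi\psi'_v\in L^2(\nu)$ and $\bar H_1=\mathbb EH_1(y)$. The derivative of $H_1$ has norm at most $C$ and rank at most $K$. Thus (12) gives
$$\mathbb E\|H_1(y)-\bar H_1\|_2^2\le CK/d.$$
The same bound holds at $y^-$, because $H_1$ is Lipschitz.

*Noise cancellation.* Let $H_2(v)=\mathbb E_\nu[X\psi_v]-M(\bar H_1)v$. Its derivative is
$$\nabla H_2(v)=M(\psi'_v-\Pi\psi'_v)+M(H_1(v)-\bar H_1).$$
By (4) and (8), $\|\nabla H_2(v)\|_F^2\le C\lambda d+2L^2d\,\|H_1(v)-\bar H_1\|_2^2$. Hence (12) gives
$$\mathbb E\|H_2(y)-\mathbb EH_2(y)\|^2\le C(\lambda+K/d).$$
By (8) and (11), $\|\mathbb EH_2(y)-S(\eta)\|\le C/\sqrt d$.

*Subsampling.* We have
$$\widehat S-H_2(y)=(\widehat{\mathbb E}-\mathbb E_\nu)[X\psi_y]-M(\widehat\Pi\psi'_y-\bar H_1)y.$$
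The first term has mean square at most $Cd/B\le C\lambda$. Moreover, $\mathbb E\|\widehat\Pi\psi'_y-\Pi\psi'_y\|_2^2\le CK/B\le CK/d$, taking $\lambda\le1$ as we may. By (8) and Cauchy–Schwarz, the second term has expected norm at most $C\sqrt{K/d}$. ∎

### B.2 The Algorithm and Proof of Theorem 5.1

Choose the constants in the following order.

1. Take $\mathcal T,\gamma$ from Lemma A.2, and let $\bar\kappa\ge1$ bound $|\kappa|$ on $\mathcal T$. Put $\Lambda=2+\bar\kappa R$ and $T=\lfloor8\Lambda^2R^2/\gamma^2\rfloor+1$.
2. Take $\rho$ small in terms of $(\varepsilon,\gamma,\bar\kappa,L,R)$, and take $b,n_1$ from Lemma A.3.
3. Put $\delta=\varepsilon/(16Tn_1)$ and $n=\lceil\delta d\rceil$.
4. Take $\lambda\le\min\{\varepsilon,1\}$ small in terms of these constants, and then take $d$ large.

> **Algorithm 1: Stein boosting**
>
> Start with $\widehat h=0$. Repeat at most $T$ times, with fresh samples.
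>
> 1. Draw $n$ comparisons $z_j$ and probe each twice. On a cell $c$, set $\widetilde V=\{n\nu(c)\}^{-1}\sum_{z_j\in c}\xi_j\xi'_j$.
> 2. Let $\widehat V$ be an $L^1$-nearest point to $\widetilde V$ among cellwise constant $V\ge0$ with $\|V\|_2\le LR^2$.
> 3. Form independent pilots $y,y'$ from $n$ probes each.
> 4. For each test in $\mathcal T$, compute $\widehat S$ from $y$ by (10), with phase $p=\beta^\top\arctan(X^\top\widehat h,\widehat V,g)+\vartheta$.
> 5. If $|\langle\widehat S,y'\rangle|\le\gamma/2$ for every test, stop.
> 6. Otherwise choose a violating test, add $\frac{\gamma}{4\Lambda^2}\operatorname{sign}\langle\widehat S,y'\rangle\,\widehat S$ to $\widehat h$, and project onto the ball of radius $R$.
>
> Return $\widehat h,\widehat V$.

Each round uses $4n\le8\delta d$ probes, and each probe uses at most $2n_1/\Delta^2$ labels. The total is at most $\varepsilon d/\Delta^2$. The function $g$ is evaluated at most $T|\mathcal T|B=O(d)$ times.

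Condition on the start of a round with $\|u\|\le R$. The pilots have mean $\eta=\mathbb E_\nu[X\bar e]$, so $\|\eta-u\|\le\rho$. Direct variance calculations give
$$\mathbb E\|\widetilde V-\Pi(\bar e^2)\|_2^2\le Kb^4/n,\qquad\mathbb E\big[\langle\widehat S,y'-\eta\rangle^2\mid\widehat S\big]\le b^2\|\widehat S\|^2/n.$$
Lemma B.1 applies conditionally on $\widehat V$, and its constant does not depend on $\lambda$. By Markov's inequality and the choice of $\lambda$ and $d$, with probability at least $1-\varepsilon/T$ every test satisfies
$$\|\widetilde V-\Pi(\bar e^2)\|_2\le\rho,\qquad\|\widehat S-S(\eta)\|\le\rho,\qquad|\langle\widehat S,y'-\eta\rangle|\le\rho\|\widehat S\|.$$

Work on this event, and let $C_0$ depend only on $(\bar\kappa,L,R)$. The function $\Pi(e^2)$ is feasible in Step 2, and $\|\bar e^2-e^2\|_1\le\rho(2R+\rho)$. Thus $\|\widehat V-\Pi(e^2)\|_1\le C_0\rho\le\varepsilon$. By (8),
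$$\|S(u)\|\le1+\bar\kappa R,\qquad\|S(\eta)-S(u)\|\le(2\bar\kappa+L\bar\kappa^2R)\rho.$$
It follows that $\|\widehat S\|\le\Lambda$. By (6), the three numbers
$$\langle\widehat S,y'\rangle,\qquad\langle\widehat S,u\rangle,\qquad\mathbb E_\nu[e\chi_u-\widehat V\chi'_u]$$
differ pairwise by at most $C_0\rho\le\gamma/8$.

If the algorithm stops, Lemma A.2 gives (5). Otherwise the chosen signed vector has inner product at least $3\gamma/8$ with $u$. The update decreases $\|u\|^2$ by at least
$$2\cdot\frac\gamma{4\Lambda^2}\cdot\frac{3\gamma}8-\frac{\gamma^2}{16\Lambda^2}=\frac{\gamma^2}{8\Lambda^2},$$
and projection cannot increase it. Initially $\|u\|^2\le R^2$, so $T$ such decreases are impossible. A union bound over the rounds completes the proof. ∎

## C Theory for Gaussian-Factor Optimal Design

Here $\Delta^2=d/m$ and $\|v\|_{G_0}^2=v^\top G_0v$. Always $\Psi\le LR^2/2$. For $\|v\|,\|v'\|\le R$, Taylor's theorem gives
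$$\big|\Delta^{-2}D_F(\theta_0+\Delta v,\theta_0+\Delta v')-\tfrac12\|v-v'\|_{G_0}^2\big|\le2LR^3\Delta. \tag{13}$$

### C.1 Spectral Truncation

**Lemma C.1.** *Let $t_0=\sigma'(2L^2)/2$. Then $M(t)\succeq t_0I_d$. For $c>0$, the matrix $\Sigma_c=(\Sigma^{-1}+ct_0dI_d)^{-1}$ satisfies*
$$\Sigma_c\preceq\Sigma,\qquad\|\Sigma_c\|\le\frac1{ct_0d},\qquad\Phi^\star(\Sigma_c)\ge\frac{\Phi^\star(\Sigma)}{1+c}.$$

*Proof.* For a unit vector $v$, Cauchy–Schwarz and Chebyshev give $\mathbb E_\nu[(X^\top v)^21\{|X^\top\theta_0|>2L^2\}]\le1/2$. This proves the first claim. The two matrix bounds are immediate.

For the last claim, assume by continuity that $\Sigma\succ0$. If $\omega\in\Xi$, then $\omega'=(\omega+c)/(1+c)\in\Xi$ and
$$\Sigma_c^{-1}+\mathcal I(\omega)\preceq\Sigma^{-1}+\mathcal I(\omega+c)\preceq(1+c)\{\Sigma^{-1}+\mathcal I(\omega')\}.$$
Invert and take the trace against $G_0$. ∎

### C.2 Attainment

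Fix a small $\rho>0$, and then a much smaller $\varepsilon_1\le\min\{\rho,\varepsilon\}$.

**Learning stage.** Run Algorithm 1 at tolerance $\varepsilon_1$, with a partition from Lemma A.1 and with $g=(g_1,W)$, where
$$g_1=(\operatorname{logit}q-X^\top\theta_0)/\Delta=X^\top h+f.$$
This uses at most $\varepsilon_1m$ labels. Define the compact convex set
$$\mathcal C=\big\{\Sigma\succeq0:\ \operatorname{tr}\Sigma\le R^2,\ \|(\Pi(X^\top\Sigma X)-\widehat V)_+\|_1\le\varepsilon_1\big\}.$$
Condition on an outcome for which the conclusions of Theorem 5.1 hold. Then $uu^\top\in\mathcal C$.

**The learned set yields Gaussian factors.** We claim that
$$\max_{\Sigma\in\mathcal C}\Phi^\star(\Sigma)\le(1+\rho)\,\Psi(\{\mu_f\}^\varepsilon). \tag{14}$$
Put $A_0=g_1-X^\top\widehat h$, so that $f=A_0-e$. The map $(e,\ell,V,g_1,W)\mapsto(g_1-\ell-e,W)$ is continuous, so its action on the compact set $\mathcal P$ is uniformly continuous. For small $\varepsilon_1$, (5) therefore gives
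$$\operatorname{dist}\big(\mu_f,\operatorname{Law}(A_0+\widehat V^{1/2}Z,W)\big)\le\varepsilon/2.$$

For $\Sigma\in\mathcal C$, put $V'=X^\top\Sigma_\rho X$. Lemma C.1 and (9) imply
$$\|(V'-\widehat V)_+\|_1\le\varepsilon_1+\sqrt{\varepsilon_1}/(\rho t_0).$$
Let $A=A_0+(\widehat V-V')_+^{1/2}Z'$, with another independent standard normal $Z'$. This choice in (2) makes $\Sigma_\rho$ a Gaussian factor of
$$\operatorname{Law}\big(A_0+\max(\widehat V,V')^{1/2}Z,\ W\big).$$
That law is within $\varepsilon/2+\|(V'-\widehat V)_+\|_1^{1/2}\le\varepsilon$ of $\mu_f$. Lemma C.1 now proves (14).

**Design stage.** Define
$$\mathcal L(Q,\omega;\Sigma)=\tfrac12\operatorname{tr}\Big[G_0\big\{(I_d-Q)\Sigma(I_d-Q)^\top+Q\,\mathcal I(\omega)^{-1}Q^\top\big\}\Big].$$
Choose $(Q,\omega)$ to minimize $\max_{\Sigma\in\mathcal C}\mathcal L$, subject to $\omega\in\Xi$, $\omega\ge\rho$ and $\|Q\|\le\Omega/(\rho t_0)$.

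The objective is linear in $\Sigma$. It is jointly convex in $(Q,\omega)$, since the matrix fractional function is convex. For fixed $(\omega,\Sigma)$, its minimum over $Q$ is $\Phi(\omega,\Sigma)$. This is attained at $Q=(\Sigma^{-1}+\mathcal I(\omega))^{-1}\mathcal I(\omega)$, which meets the norm constraint. Also, $\Phi((1-\rho)\omega+\rho,\Sigma)\le\Phi(\omega,\Sigma)/(1-\rho)$. The minimax theorem for compact convex sets and (14) show that the chosen pair satisfies
$$\mathcal L(Q,\omega;uu^\top)\le\frac{1+\rho}{1-\rho}\,\Psi(\{\mu_f\}^\varepsilon). \tag{15}$$

**Estimation stage.** Draw $m_2=\lfloor(1-\rho)m\rfloor$ comparisons independently from $\omega\nu$, and request one label for each. The total budget and the bound $\Omega$ hold on every instance. With $\theta_1=\theta_0+\Delta\widehat h$, set
$$\widetilde u=\mathcal I(\omega)^{-1}\frac d{\Delta m_2}\sum_{j=1}^{m_2}X_j\{Y_j-\sigma(X_j^\top\theta_1)\}.$$
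Let $\widetilde h$ be a $\|\cdot\|_{G_0}$-nearest point to $\widehat h+Q\widetilde u$ in the Euclidean ball of radius $R$. Return $\widehat\theta=\theta_0+\Delta\widetilde h$.

By the mean value theorem, $\sigma(X^\top\theta^\star)-\sigma(X^\top\theta_1)=\Delta\bar te$, with $|\bar t-t|\le\Delta(|X^\top h|+|X^\top\widehat h|)$. Similarly,
$$\mathbb E[\{Y-\sigma(X^\top\theta_1)\}^2\mid z]\le t+\Delta(|X^\top h|+|e|).$$
Using (8) and $\mathcal I(\omega)\succeq\rho t_0dI_d$, we obtain
$$\|\mathbb E\widetilde u-u\|\le C_\rho\Delta,\qquad\operatorname{Cov}(\widetilde u)\preceq\frac m{m_2}\mathcal I(\omega)^{-1}+\frac{C_\rho\Delta}dI_d.$$
Projection does not increase the $G_0$-distance to $h$. By (13), the conditional scaled risk is therefore at most $(m/m_2)\mathcal L(Q,\omega;uu^\top)+C_\rho\Delta$.

Failure of the learning stage contributes at most $C\varepsilon_1$, again by (13). Apply (15), and choose $\rho$, $\varepsilon_1$ and $n_0$ in that order. This proves Theorem 4.1(a). ∎

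### C.3 Lower Bound

Let $\Sigma$ be a Gaussian factor of $\mu\in\mathcal E$ with $\operatorname{tr}\Sigma\le R^2$. For small $\rho$, the matrix $\Sigma'=(1-\rho)\Sigma_\rho$ is also a factor, and
$$\|\Sigma'\|\le C_\rho/d,\qquad\operatorname{tr}\Sigma'\le(1-\rho)R^2,\qquad\Phi^\star(\Sigma')\ge\tfrac{1-\rho}{1+\rho}\Phi^\star(\Sigma).$$
Take the corresponding $A$ in (2). Truncate it at a large finite level, which replaces $\mu$ by a law $\mu'$ within distance $\varepsilon/2$.

**The prior.** Draw $h\sim N(0,\Sigma')$. Independently for each $z$, draw $A_z$ from the conditional law of $A$ given $z$. Set
$$\operatorname{logit}q(z)=X^\top\theta_0+\Delta A_z.$$
The judge is then independent of $h$, and $f(z)=A_z-X^\top h$. Let $\mathcal G$ be the event that $\|h\|\le R$ and $\mu_f\in\mathcal E^\varepsilon$.

We claim that $\mathbb P(\mathcal G^c)\le C/d$, where $C=C(\varepsilon,\rho,L,R,r)$. First, $\operatorname{Var}\|h\|^2\le2R^2\|\Sigma'\|$. Next, let $\varphi$ be a 1-Lipschitz function of the arctangent coordinates that vanishes at zero. The average $\int\varphi\,d\mu_f$ has mean $\int\varphi\,d\mu'$. It is 1-Lipschitz in $h$, so the Gaussian Poincaré inequality bounds its variance given $(A_z)$ by $\|\Sigma'\|$. Its conditional mean is an average of $N\ge d$ independent bounded variables. Its total variance is thus at most $C/d$. These functions $\varphi$ have a finite uniform $\varepsilon/8$-net, and Chebyshev's inequality proves the claim.

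**Reduction to quadratic loss.** Fix a strategy. Let $\bar h$ be the posterior mean of $h$ given the data and $\mathcal G$, set to zero where undefined. Then $\|\bar h\|\le R$. A posterior mean minimizes expected Bregman loss. By (13) and Cauchy–Schwarz, the worst-case scaled risk over $\mathcal E^\varepsilon$ is at least
$$\tfrac12\mathbb E\big[\|\bar h-h\|_{G_0}^21_{\mathcal G}\big]-C\Delta\ \ge\ \tfrac12\mathbb E\|\bar h-h\|_{G_0}^2-Cd^{-1/2}-C\Delta. \tag{16}$$

**Sequential information bound.** We use the van Trees argument (Gill and Levit, 1995). Write $h=\Sigma'^{1/2}\zeta$ with $\zeta\sim N(0,I_d)$. Neither the judge nor the acquisition rule involves $\zeta$, so the joint score is
$$\Gamma=-\zeta+\Delta\Sigma'^{1/2}\sum_jX_j\{Y_j-\sigma(X_j^\top\theta^\star)\}.$$
Integration by parts gives $\mathbb E[(\bar h-h)\Gamma^\top]=\Sigma'^{1/2}$. The summands are martingale differences given $\zeta$, so
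$$\mathbb E\Gamma\Gamma^\top=I_d+\Sigma'^{1/2}\bar{\mathcal I}\Sigma'^{1/2},\qquad\bar{\mathcal I}=\Delta^2\,\mathbb E\sum_j\sigma'(X_j^\top\theta^\star)X_jX_j^\top.$$
The matrix Cauchy–Schwarz inequality yields
$$\mathbb E(\bar h-h)(\bar h-h)^\top\succeq(\Sigma'^{-1}+\bar{\mathcal I})^{-1}. \tag{17}$$

Let $\omega_h(z)$ be $N/m$ times the expected number of requests at $z$ given $h$. Then $\omega_h\le\Omega$, $\mathbb E_\nu\omega_h\le1$, and $\bar{\mathcal I}=d\,\mathbb EM(\omega_h\sigma'(X^\top\theta^\star))$. Choose $\bar\omega\in\Xi$ with $\bar\omega\ge\mathbb E\omega_h$. Since $|\sigma'(X^\top\theta^\star)-t|\le\Delta|X^\top h|$, (8) gives
$$\bar{\mathcal I}\preceq\mathcal I(\bar\omega)+\Omega LR\Delta\,dI_d.$$
By (17) and Lemma C.1,
$$\tfrac12\mathbb E\|\bar h-h\|_{G_0}^2\ge\frac{\Phi^\star(\Sigma')}{1+\Omega LR\Delta/t_0}.$$
Insert this into (16), choose $\rho$ and then $n_0$, and take the supremum over $\Sigma$. This proves Theorem 4.1(b). ∎

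## D Explicit Solutions

Here $t=1/4$ and $G_0=I_d/4$. Let $P_j$ project onto the subspace of topic $j$. For the cube example, $\mathbb E_\nu(X^\top v)^4\le3J\|v\|^4$, and $\|X^\top HX-\Pi(X^\top HX)\|_2^2\le2J\|H\|_F^2$ for symmetric $H$. Thus (1) holds, and (4) holds with $\lambda_d=2J/d$.

### D.1 Proof of Proposition 6.1

*Upper bound.* Take any sequence with $d\to\infty$ and $\varepsilon\to0$, and factors $\Sigma$ of laws in $\mathcal E^{2\varepsilon}$ with $\operatorname{tr}\Sigma\le R^2$. Fix $\rho$. By (9), $X^\top\Sigma_\rho X$ is within $o(1)$ in $L^1$ of its topic means $v_j=J\operatorname{tr}(P_j\Sigma_\rho)$. Represent $\Sigma_\rho$ as a factor by (2). Along a subsequence, $v$ and the topicwise laws of $A$ converge. Since $\mathcal E$ is closed, the limiting $v$ is feasible in (7).

For a positive design that is constant on topics, take $Q=\sum_jq_jP_j$. Then
$$\Phi(\omega,\Sigma_\rho)\le\min_{q_1,\dots,q_J}\frac1{8J}\sum_j\Big\{(1-q_j)^2v_j+\frac{4q_j^2}{\omega_j}\Big\}=\frac1{2J}\sum_j\frac1{\omega_j+4/v_j}.$$
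Continuity covers zero weights. Apply Lemma C.1, let $\rho\to0$, and use (3).

*Lower bound.* For feasible $v$, take $\Sigma=\sum_jv_jP_j/d$. By (9), it is a factor of a law in $\mathcal E^{\varepsilon/2}$ for large $d$. For any $\omega\in\Xi$ with topic means $\omega_j$, (9) also gives $\operatorname{tr}(P_j\mathcal I(\omega))=d^2(\omega_j+o(1))/(4J)$, uniformly in $\omega$. The arithmetic–harmonic mean inequality on each block yields
$$\Phi(\omega,\Sigma)\ge\frac1{2J}\sum_j\frac1{\omega_j+4/v_j}-o(1). \tag{18}$$
Theorem 4.1(b), at tolerance $\varepsilon/2$, completes the proof. ∎

### D.2 Proof of Proposition 6.2

The atom of mass $1-1/J$ allows at most one positive $v_j$, and its largest possible value is $v$. The best design puts $\omega_j=J$ on that topic, which gives the first claim.

For the second, let the judge report $q\equiv1/2$. A strategy that ignores human labels when selecting then has a fixed expected allocation, and some topic has $\omega_j\le1$. Use the prior of Appendix C.3 with $A\equiv0$ and $\Sigma'=vP_j/d$. The event $\mathcal G$ has probability tending to one. Since $\sigma'\le1/4$, inequalities (16)–(18) give the stated bound. ∎

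### D.3 Proof of Proposition 6.3

(a) Run Algorithm 1 with the trivial partition, $g=\operatorname{logit}q$, and a tolerance tending to zero sufficiently slowly. Return $\widehat\theta=\widehat h$. On its success event, $\widehat V$ is a constant equal to $\|u\|^2+o(1)$. Consider any subsequence of successful outcomes along which $\|u\|^2\to v$ and the law of $g-X^\top\widehat h$ converges to some $\mu_0$. Since $f=(g-X^\top\widehat h)-e$, (5) gives $\mu=\mu_0*N(0,v)$. Hence $v\le s^2(\mu)$.

(b) Fix $0<v<s^2(\mu)$, and write $\mu=\mu_0*N(0,v)$. Use the prior of Appendix C.3 with $\Sigma'=vI_d/d$ and $A_z\sim\mu_0$, truncated at a growing level. By (9) and the concentration proved there, $\mu_f\to\mu$ in probability and $\mathbb P(\|h\|\le R)\to1$.

Project the estimator onto the ball of radius $R$, so that exceptional instances contribute $o(1)$. Inequality (17) applies to any bounded estimator, and $\operatorname{tr}\bar{\mathcal I}\le mLd/4$ for any $m$ requests. The mean squared error is therefore at least
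$$\frac{d^2}{d^2/v+mLd/4}-o(1),$$
which tends to $v$ when $m=o(d)$. Let $v\uparrow s^2(\mu)$ along a diagonal sequence. ∎
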